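\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*),leftmargin=2.2em,itemsep=2pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fl}{\mathfrak l}
\newcommand{\tr}{\operatorname{tr}}
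\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Uniform Improvement and Admissibility of Combined Ridge Change-Point Tests for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the local power of a combination of ridge-regularized CUSUM scans can be raised without being lowered anywhere. Zhao and Feng (2026) test for a mean change in a functional time series by a Cauchy combination of $L$ such scans. Suppose that their assumptions hold, that $L\ge2$, and that the long-run covariance $\Omega$ has two distinct positive eigenvalues. We construct a randomized test, based on their estimate of $\Omega$, with the same asymptotic size and strictly greater local power against every alternative with at most $L-1$ changes and jumps in the closure of the range of $\Omega$. If $\Omega$ has infinite rank, tuning constants depending on $\Omega$ raise the power at some single-change alternative from nearly the level to nearly one. A matching lower bound classifies the monotone combination rules in the Gaussian limit experiment. A rule is admissible against contiguous alternatives with at most $J$ changes if and only if its acceptance region is convex and every rejection is forced by at most $J$ time points. For one change, the admissible rules are exactly the weighted minimum-$p$ rules. Every inadmissible rule leaves a fixed amount of level unused: in the limit experiment, any test of sufficiently small size can be adjoined to it at no cost in size or in power against these alternatives.
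\end{abstract}

\section{Introduction}

Tests for a change in the mean of a sequence of curves differ mainly in how they weight the directions of the function space. \citet{BerkesEtAl2009} standardize a few principal component scores, whereas \citet{AueRiceSonmez2018} use the unweighted norm of the functional CUSUM. Ridge regularization lies between these choices. It was developed into an adaptable high-dimensional mean test by \citet{LiEtAl2020}, and was brought to change-point problems by \citet{LiXu2026} for vectors and by \citet{KirchEtAl2026} for curves.

The best ridge depends on the unknown direction of the change. \citet{ZhaoFeng2026} therefore compute one scan statistic for each of $L$ ridges, combine the $p$-values by the Cauchy transform of \citet{LiuXie2020}, and calibrate the result from the joint null limit. The same design is used in high dimension by \citet{ZhaoZhouFeng2026} and \citet{SongEtAl2026}. Zhao and Feng derive the local power function of their test and note that it need not equal that of the oracle ridge. This leaves open whether the power function can be improved at all, in the sense of being raised at some alternatives and lowered at none.

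The classical theory of combined tests answers this question by convexity. In a full exponential family, the admissible tests are essentially those with convex acceptance regions \citep{Birnbaum1954,Birnbaum1955,Stein1956,MatthesTruax1967}. Both Fisher's rule and the minimum-$p$ rule are then admissible for normal means; see \citet{Owen2009}, and \citet{Marden1982} for noncentral chi-square statistics. For a single supremum statistic, \citet{AndrewsPloberger1995} proved an admissibility property of the likelihood ratio test. Admissibility of $p$-value merging under arbitrary dependence \citep{VovkEtAl2022} is a different notion, since there the competitors see only the $p$-values. The power enhancement principle \citep{FanEtAl2015,KockPreinerstorfer2019} improves high-dimensional tests by adjoining a component whose size tends to zero, and \citet{KockPreinerstorfer2021} bound the set on which such gains occur. We know of no earlier result that decides the admissibility of a combination of several scans.

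For scans, convexity is not enough. Different ridges attain their maxima at different times, so a smooth combination can reject because of moderate evidence at several dates, none of which would suffice alone. A single change does not produce evidence of this kind. Given the CUSUM at the middle of the sample, its two halves are independent in the limit, and a single change affects the law of only one of them. We use this fact to alter the test on a set of positive probability without altering its power function. The altered test is randomized on an open set of paths, and this makes a strict improvement possible.

The paper has three contributions. First, it constructs a test that dominates the Cauchy test of \citet{ZhaoFeng2026} in local power, under their assumptions and against all alternatives with fewer than $L$ changes. The improvement is strict if the long-run covariance has two distinct positive eigenvalues, and in infinite rank it can be made arbitrarily close to $1-\alpha$ at some alternative. Second, it gives a necessary and sufficient condition for a monotone combination rule to be admissible against $J$ changes in the limit experiment. For one change, only weighted minimum-$p$ rules qualify. The bound $L-1$ on the number of changes is sharp over the class of strictly monotone rules. Third, it shows that every inadmissible rule can absorb an arbitrary additional test of small but fixed size. As a by-product, we remove the two regularity conditions on the Cauchy limit that are assumed in Theorems 3.2 and 3.5 of \citet{ZhaoFeng2026}.

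Several tools are borrowed. The sufficiency half of the classification uses the half-space argument of Birnbaum and Stein. The one-change construction uses the $2\times2$ switch that characterizes sets not determined by their projections \citep{Ryser1957,FishburnEtAl1990}. For several changes we use the construction behind the one-in-a-box theorem of \citet{MinskyPapert1969}. The strict gain comes from a mean-preserving spread \citep{RothschildStiglitz1970}.

Section~\ref{sec:method} describes the model and the new test. Section~\ref{sec:theory} states the improvement and the lower bounds. Section~\ref{sec:multiple} gives the classification for any number of changes, and Section~\ref{sec:conclusion} concludes. The appendices contain the auxiliary results and the proofs.

\section{Model and methodology}
\label{sec:method}

Let $\cH=L^2[0,1]$, with real Fourier basis $\{\mathsf f_j\}$. The trace and Hilbert--Schmidt norms are $\norm{\cdot}_1$ and $\norm{\cdot}_{\HS}$. Let $\cY$ be the space of continuous paths $y:[0,1]\to\cH$ with $y(0)=y(1)=0$, under the supremum norm $\norm{\cdot}_\infty$. Put $g(s,t)=s\wedge t-st$. A test is a measurable function with values in $[0,1]$, giving the probability of rejection.

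Fix $\epsilon\in(0,1/2)$. We consider the local alternatives
\begin{equation}
 X_i=\mu+n^{-1/2}\sum_{b=1}^{J}d_b\ind(i>\lfloor n\vartheta_b\rfloor)+e_i,
 \qquad i=1,\ldots,n,
 \label{eq:model}
\end{equation}
where $\mu,d_b\in C^2[0,1]$ and $\vartheta_b\in(\epsilon,1-\epsilon)$. Jumps may vanish, so there are at most $J$ changes. The errors are centered and stationary, with long-run covariance $\Omega$. The \emph{drift} of \eqref{eq:model} is the path
\begin{equation}
 m=-\sum_{b=1}^{J}g(\cdot,\vartheta_b)d_b,
 \label{eq:drift}
\end{equation}
and the null hypothesis is $m=0$.

\subsection{Limit experiment and combination rules}

Let $(\lambda_j,\psi_j)$ be the eigenpairs of $\Omega$ with $\lambda_j>0$. Let $\cH_\Omega$ be the closure of $\ran\Omega$, and let $\cY_\Omega$ consist of the paths in $\cY$ with values in $\cH_\Omega$. Write $\BB=\sum_j\lambda_j^{1/2}B_j\psi_j$, where the $B_j$ are independent standard Brownian bridges. In the limit experiment one observes $Y=\BB+m$, whose law and expectation are denoted by $\Pp_m$ and $\E_m$.

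Let $\cM_J$ be the set of paths \eqref{eq:drift} with $d_b\in\cH$. Let $\Theta_J$ be the subset with $d_b\in\ran\Omega^{1/2}$. These are the contiguous alternatives, for which $\Pp_m$ is equivalent to $\Pp_0$.

For $a>0$, put
\[
 \cR_a=\{\Omega+a\tr(\Omega)\Id\}^{-1},\qquad
 w_j(a)=\frac{\lambda_j}{\lambda_j+a\tr(\Omega)},\qquad
 A_2(a)=\sum_jw_j(a)^2.
\]
Fix distinct ridges $a_1,\ldots,a_L>0$. The norms $\norm{x}_v=\ip{x}{\cR_{a_v}x}^{1/2}$ are all equivalent to the norm of $\cH$. The scans are
\begin{equation}
 M_v(y)=\max_{\epsilon\le t\le1-\epsilon}\frac{\norm{y(t)}_v}{\sqrt{t(1-t)}},
 \qquad M(y)=\{M_1(y),\ldots,M_L(y)\}.
 \label{eq:scan}
\end{equation}
If $F_v$ is the distribution function of $M_v(\BB)$, the $v$th $p$-value is $1-F_v\{M_v(y)\}$.

A \emph{rule} is a test $\varphi(y)=\ind\{M(y)\notin\cA\}$ of size $\alpha=\E_0\varphi\in(0,1)$, where $\cA\subset[0,\infty)^L$ is closed and decreasing: $x\in\cA$ and $0\le x'\le x$ imply $x'\in\cA$. Its \emph{acceptance region} is $\{y\in\cY_\Omega:\varphi(y)=0\}$. Two types of rule matter below.

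A \emph{weighted minimum-$p$ rule} has acceptance region $\{y\in\cY_\Omega:M_v(y)\le b_v\text{ for all }v\}$, with $b_v\in(0,\infty]$. Every single-ridge test is of this type.

A rule is \emph{strict} if $\cA\cap(0,\infty)^L=\{\Psi\le c\}$, where $\Psi$ is continuous and strictly increasing in each coordinate. The Fisher, Stouffer and harmonic-mean combinations are strict. So is the Cauchy rule $\varphi_{\rm C}$, for which
\[
 \Psi_{\rm C}(x)=\sum_{v=1}^L\varpi_v\cot[\pi\{1-F_v(x_v)\}],
 \qquad \varpi_v>0,\quad\sum_v\varpi_v=1,
\]
and $c$ is the $(1-\alpha)$ quantile of $\Psi_{\rm C}\{M(\BB)\}$. Here $\cot\pi=-\infty$.

A test $\varphi'$ is \emph{at least as good} as $\varphi$ against $J$ changes if $\E_0\varphi'\le\alpha$ and $\E_m\varphi'\ge\E_m\varphi$ for all nonzero $m\in\Theta_J$. The rule $\varphi$ is \emph{$J$-admissible} if no such test has strictly greater power at some $m\in\Theta_J$. The competitor $\varphi'$ may be any function of the path.

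\subsection{The sample Cauchy test}

We recall the procedure of \citet{ZhaoFeng2026}. Let $\mathcal J_nf$ be the $p$-term Fourier expansion of $f$, with coefficients computed by the trapezoidal rule on $N$ equally spaced points. Let $Y_n\in\cY$ interpolate linearly the values
\[
 Y_n(k/n)=n^{-1/2}\sum_{i=1}^k\mathcal J_n(X_i-\bar X_n),\qquad 0\le k\le n.
\]
For a fixed filter with $\sum_qc_q=0$ and $\sum_qc_q^2=1$, form the differences $D_i=\sum_qc_q\mathcal J_nX_{i-qh_n}$. Let $\widehat C_u$ be the average of the available products $D_i\otimes D_{i-u}$. The estimator $\widehat\Omega_n$ is the positive spectral part of
\[
 \widehat\Omega_n^{\rm DB}=\sum_{|u|<\ell}\mathcal K(u/\ell)\widehat C_u.
\]

Define $\widehat\varphi_{n,\rm C}$ as $\varphi_{\rm C}$ was defined, with $\widehat\Omega_n$ in place of $\Omega$ and with $t$ in \eqref{eq:scan} restricted to multiples of $1/n$. Then $\widehat\varphi_{n,\rm C}(Y_n)$ is the jointly calibrated test of \citet{ZhaoFeng2026}. Their standardized statistics are increasing functions of these scans and give the same $p$-values. If $\widehat\Omega_n=0$, all sample tests accept.

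\subsection{Splicing with simulated bridges}
\label{sec:splice}

The first step replaces a rule $\varphi$ by a test $\bar\varphi$ with the same power against $J$ changes. Put
\[
 (k,Q)=(1,2)\quad\text{if }J=1,
 \qquad
 (k,Q)=(J+1,\,4(J+1)^3)\quad\text{if }J\ge2.
\]
Divide $[0,1]$ into $Q$ blocks at the knots $\epsilon+i(1-2\epsilon)/Q$, $1\le i<Q$. Write $y=y^{\rm lin}+\sum_{i=1}^Qy^{[i]}$, where $y^{\rm lin}$ interpolates $y$ linearly between block endpoints and $y^{[i]}$ vanishes outside block $i$.

Let $z_0=y$, and let $z_1,\ldots,z_k$ be independent copies of $\BB$. For each word $\omega\in\{0,\ldots,k\}^Q$, put
\begin{equation}
 y_\omega=y^{\rm lin}+\sum_{i=1}^Qz_{\omega_i}^{[i]},
 \qquad \Gamma(\omega)=\varphi(y_\omega).
 \label{eq:table}
\end{equation}
The zero word $\mathbf 0$ gives the observed path. A \emph{$J$-way margin} of the table $\Gamma$ is its sum over all words that carry prescribed letters in $J$ prescribed positions. Among the $[0,1]$-valued tables with the same $J$-way margins as $\Gamma$, let $\Gamma^\sharp$ be the unique one with the least sum of squares. Define
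\begin{equation}
 \bar\varphi(y)=\E_z\Gamma^\sharp(\mathbf 0).
 \label{eq:splice}
\end{equation}

For $J=1$ this has a simple description. Apply $\varphi$ to the four paths obtained by keeping or resimulating each half of the CUSUM. If the four decisions form a checkerboard, decide by a fair coin. Otherwise keep the original decision.

\subsection{Spreading the rejection probability}
\label{sec:spread}

For a continuous linear functional $\fl$ on $\cY$, put $h_\fl=\E\{\fl(\BB)\BB\}$ and $\sigma_\fl^2=\fl(h_\fl)$. We call $h_\fl$ the representer of $\fl$. For $u\in\R$, define
\[
 (\cT_\fl^uf)(y)=f(y-uh_\fl)\exp\{u\fl(y)-u^2\sigma_\fl^2/2\}.
\]
Take an integer $K\ge1$ and functionals $\fl_1,\ldots,\fl_{2K}$. Write $\cT_q=\cT_{\fl_q}$, $\kappa=1+1/K$ and $r=\min(\bar\varphi,1-\bar\varphi)$, and put
\[
 \bar f_q=\frac{\min(\cT_q^1r,\cT_q^\kappa r)}{4K^2(K+1)},\qquad
 G=\sum_{q=1}^{2K}\bar f_q,\qquad
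 f_q=\Bigl(1-\bar\varphi-\frac r{2K}\Bigr)\frac{\bar f_q}{1+G}.
\]
The \emph{spread} of $\bar\varphi$ is
\begin{equation}
 \varphi^{\rm sp}=\bar\varphi+\sum_{q=1}^{2K}
 \bigl\{f_q-(K+1)\cT_q^{-1}f_q+K\cT_q^{-\kappa}f_q\bigr\}.
 \label{eq:spread}
\end{equation}
Each summand takes null probability from a path at which $\bar\varphi$ is randomized and moves it to two paths on opposite sides, preserving the center of mass.

We use the following functionals. Let $\fl_1^\circ=0,\fl_2^\circ,\ldots$ enumerate the rational linear combinations of the maps $y\mapsto\ip{\mathsf f_j}{y(t)}$, with $t$ rational. Given an auxiliary ridge $a_0>0$ and a further independent copy $\zeta$ of $\BB$, put
\[
 \fl_\zeta(y)=A_2(a_0)^{-1/2}\int_0^1\ip{\cR_{a_0}\zeta(t)}{y(t)}\,dt.
\]
Apply \eqref{eq:spread} with the $2K$ functionals $\fl_j^\circ\pm\fl_\zeta$, $1\le j\le K$, and set
\begin{equation}
 \varphi^*(y)=\E_\zeta\varphi^{\rm sp}(y).
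 \label{eq:star}
\end{equation}

The sample test $\widehat\varphi_n^*(Y_n)$ is obtained by applying \eqref{eq:splice} and \eqref{eq:star} to $\widehat\varphi_{n,\rm C}$, with $\widehat\Omega_n$ in place of $\Omega$ throughout. In both sample tests, expectations over simulated bridges are taken exactly, conditionally on the data.

\section{Main theoretical results}
\label{sec:theory}

The first assumption collects Assumptions 3.1--3.4 of \citet{ZhaoFeng2026}.

\begin{assumption}[Dependence and tuning]
\label{ass:ZF}
\leavevmode
\begin{enumerate}
\item The errors $e_i=\mathfrak G(\eta_i,\eta_{i-1},\ldots)$ are centered functions of independent, identically distributed innovations. They take values in $H^\varsigma[0,1]$, with $\varsigma>5/2$, and have a finite moment of order $\nu>4$ there. If $e_{0,s}$ is obtained from $e_0$ by replacing $\eta_{-s},\eta_{-s-1},\ldots$ by independent copies, then $\sum_s(1+s)^{\beta}\norm{e_0-e_{0,s}}_{L^\nu(H^\varsigma)}<\infty$ for some $\beta\ge2$. Moreover, $\tr(\Omega)>0$.
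\item The kernel $\mathcal K$ is even, bounded and supported on $[-1,1]$, and $|1-\mathcal K(x)|\le C|x|^{\beta'}$ there for some $0<\beta'\le\beta$. The spacing satisfies $2\ell\le h_n\le C\ell$.
\item With $\mathfrak r_n=(\ell/n)^{1/2}+\ell^{-\beta'}$, we have $p\to\infty$, $p^{5/2}/N^2\to0$ and $\sqrt p\,\mathfrak r_n\to0$.
\end{enumerate}
\end{assumption}

Under part (a), the long-run covariance is also trace class on $H^\varsigma$. Hence independent $N(0,\Omega)$ errors satisfy part (a) as well, and $\ran\Omega^{1/2}\subset H^\varsigma\subset C^2[0,1]$. Every drift in $\Theta_J$ therefore occurs in model \eqref{eq:model}. Statements about the limit experiment require only that $\Omega$ be a nonzero trace-class covariance.

\begin{assumption}[Distinct scans]
\label{ass:distinct}
The grid has $L\ge2$ ridges, and $\Omega$ has at least two distinct positive eigenvalues.
\end{assumption}

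If Assumption~\ref{ass:distinct} fails, all $p$-values coincide on $\cY_\Omega$ and there is nothing to combine.

\subsection{Uniform improvement of the Cauchy test}

Let $\varphi^*$ be constructed from $\varphi_{\rm C}$, and put $\beta_{\rm C}(m)=\E_m\varphi_{\rm C}$ and $\beta^*(m)=\E_m\varphi^*$.

\begin{theorem}[A uniformly more powerful test]
\label{thm:improve}
Suppose that Assumptions~\ref{ass:ZF} and~\ref{ass:distinct} hold. Fix $1\le J\le L-1$, $K\ge1$ and $a_0>0$. Under model \eqref{eq:model},
\begin{equation}
 \E\widehat\varphi_{n,\rm C}(Y_n)\to\beta_{\rm C}(m),
 \qquad
 \E\widehat\varphi_n^*(Y_n)\to\beta^*(m).
 \label{eq:limits}
\end{equation}
The limits have the following properties.
\begin{enumerate}
\item $\beta^*(0)=\beta_{\rm C}(0)=\alpha$, and $\beta^*(m)\ge\beta_{\rm C}(m)$ for every $m\in\cM_J$.
\item $\beta^*(m)>\beta_{\rm C}(m)$ for every nonzero $m\in\cM_J$ with jumps in $\cH_\Omega$.
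\item Let $\Omega$ have infinite rank, and let $\gamma>0$ and $\vartheta\in(\epsilon,1-\epsilon)$. There is a $K$, depending on $\Omega$ and $\gamma$, such that for all sufficiently small $a_0$ some multiple $d$ of an eigenfunction $\psi_j$ satisfies
\[
 \beta_{\rm C}\{-g(\cdot,\vartheta)d\}<\alpha+\gamma,
 \qquad
 \beta^*\{-g(\cdot,\vartheta)d\}>1-\gamma.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) hold for every choice of $K$ and $a_0$, so a single test works for all $\Omega$. If $\Omega$ is injective, part (b) covers every nonzero drift in $\cM_J$. For the four-point grid used by \citet{ZhaoFeng2026}, the theorem covers up to three changes.

\subsection{Lower bounds}

\begin{theorem}[Admissible rules for one change]
\label{thm:one}
A rule is $1$-admissible if and only if it is a weighted minimum-$p$ rule.
\end{theorem}

Under Assumption~\ref{ass:distinct}, this excludes every strict rule; see Corollary~\ref{cor:strict}. The next result applies to arbitrary sequences of tests, which may use the complete curves and the true $\Omega$.

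\begin{theorem}[Limits to improvement]
\label{thm:lower}
Let the errors in \eqref{eq:model} be independent $N(0,\Omega)$, and let $\varphi$ be a rule of size $\alpha$. Let $\varphi_n(X_1,\ldots,X_n)$ be tests that are unchanged when one curve is added to all observations, with $\limsup_n\E\varphi_n\le\alpha$ under the null hypothesis.
\begin{enumerate}
\item Suppose that $\varphi$ is $J$-admissible. If $\liminf_n\E\varphi_n\ge\E_m\varphi$ under every alternative \eqref{eq:model} with jumps in $\ran\Omega^{1/2}$, then $\E\varphi_n\to\E_m\varphi$ under each of them.
\item For any rule $\varphi$ and any nonzero drift $m$ with jumps $d_b\in\ran\Omega$, there is a constant $C$, not depending on $\{\varphi_n\}$, with the following property. For every $s\ge0$, under the alternative with jumps $sd_b$,
\[
 \limsup_n\E\varphi_n\le\E_{(s+C)m}\varphi.
\]
\end{enumerate}
\end{theorem}

Thus the fixed-ridge power functions of \citet{ZhaoFeng2026} cannot be uniformly improved against contiguous changes, whereas under Assumption~\ref{ass:distinct} their Cauchy power function can. Part (b) limits the latter improvement. Along a fixed direction in $\ran\Omega$, it is worth at most a bounded addition to the amplitude of the change.

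\section{Multiple changes and the order of a rule}
\label{sec:multiple}

\subsection{Classification}

For a finite set $S\subset\cH_\Omega$, let $V(S)\in[0,\infty)^L$ have coordinates $\max_{x\in S}\norm{x}_v$, with $V(\varnothing)=0$. Call $S$ \emph{rejected} if $V(S)\notin\cA$, and \emph{critical} if it is rejected while no proper subset is. The \emph{order} of the rule is the largest size of a critical set.

A path is rejected exactly when finitely many of its standardized values $y(t)/\sqrt{t(1-t)}$, $\epsilon\le t\le1-\epsilon$, form a rejected set. The order is therefore the number of time points that may be needed to force a rejection. It lies between $1$ and $L$, because $V(S)$ is attained by at most $L$ points of $S$.

\begin{theorem}[Classification of combination rules]
\label{thm:class}
A rule $\varphi$ is $J$-admissible if and only if its acceptance region is convex and its order is at most $J$. More precisely, the following hold.
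\begin{enumerate}
\item If both conditions hold, every test that is at least as good as $\varphi$ against $J$ changes equals $\varphi$ almost surely under $\Pp_0$.
\item If either fails, there are tests, indexed by $K$ and $a_0$, whose power functions satisfy parts (a)--(c) of Theorem~\ref{thm:improve} with $\E_m\varphi$ in place of $\beta_{\rm C}(m)$.
\end{enumerate}
\end{theorem}

When $\Omega$ has infinite rank, there is consequently no intermediate case. The supremum of the power gains on $\Theta_J$ that can be obtained without loss is either zero or at least $1-\alpha$.

\begin{corollary}[The critical number of changes]
\label{cor:strict}
Under Assumption~\ref{ass:distinct}, no strict rule is $J$-admissible for $J<L$. For $J\ge L$, a strict rule is $J$-admissible if and only if its acceptance region is convex. In particular, the rule that rejects for large $\sum_v\varpi_vM_v^2$ is $J$-admissible if and only if $J\ge L$.
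\end{corollary}

A strictly monotone combination of $L$ ridges thus behaves like a test designed for $L$ changes. The classical convexity criterion applies only from that number onward.

\subsection{Unused significance level}

\begin{theorem}[Adjoining an arbitrary test]
\label{thm:spare}
Suppose that a rule $\varphi$ is not $J$-admissible. Then there is an $\eta>0$ such that, for every Borel set $E\subset\cY$ with $\Pp_0(E)\le\eta$, some test $\varphi_E$ satisfies
\[
 \varphi_E=1\text{ on }E,\qquad
 \E_0\varphi_E=\alpha,\qquad
 \E_m\varphi_E\ge\max\{\E_m\varphi,\Pp_m(E)\}\quad\text{for all }m\in\Theta_J.
\]
\end{theorem}

For example, let $E$ be the event that, for some $j\in\mathbb Z$, the scan with ridge $2^j$ has $p$-value below $\eta/\{4(1+j^2)\}$. Under Assumption~\ref{ass:distinct} and for $J<L$, this infinite grid can be adjoined to the Cauchy rule at no cost. For an admissible rule, Theorem~\ref{thm:class}(a) shows that $E$ can be adjoined only if the rule already rejects almost surely on $E$. Unlike Theorem~\ref{thm:improve}, Theorem~\ref{thm:spare} is an existence statement in the limit experiment.

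\section{Conclusion}
\label{sec:conclusion}

Against a single contiguous change, the only monotone combinations of ridge scans that cannot be uniformly improved are the weighted minimum-$p$ rules. They can be calibrated from the same common bridge paths as the Cauchy rule. When the scans are distinct, the Cauchy test is dominated by an explicit randomized test, even if up to $L-1$ changes are allowed.

These results concern local asymptotic power, and we have not studied finite samples. The gain at a prescribed alternative is positive but may be small, and the large gain in Theorem~\ref{thm:improve}(c) occurs in low-variance directions. For $J\ge2$ the splicing table is too large for practical use. We have also not determined when the Cauchy acceptance region is convex, which by Corollary~\ref{cor:strict} decides its admissibility against $L$ or more changes.

\appendix

\section{Auxiliary results for the main theorems}
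\label{app:aux}

We use four elementary facts. The Gaussian results involved can be found in \citet[Chapters 2 and 3]{Bogachev1998}.

\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item The operators $\cT_\fl^u$ are linear, preserve order, and satisfy $\cT_\fl^u\cT_\fl^{u'}=\cT_\fl^{u+u'}$. By the Cameron--Martin formula, for every $m\in\cY$ and $f\ge0$,
\[
 \E_m\cT_\fl^uf=e^{u\fl(m)}\E_mf.
\]
\item The representer of $y\mapsto\ip{\xi}{y(t)}$ is $g(\cdot,t)\Omega\xi$. Hence the representers $h_j^\circ$ of the $\fl_j^\circ$ are dense in $\cY_\Omega$, and $\Pp_m$ has support $\cY_\Omega$ whenever $m\in\cY_\Omega$.
\item Let $\chi_1,\ldots,\chi_s$ be continuous scalar functions with disjoint supports in $(\epsilon,1-\epsilon)$ and $\max_t|\chi_i(t)|/\sqrt{t(1-t)}=1$. Then $M(\sum_i\chi_ix_i)=V(\{x_1,\ldots,x_s\})$. The supports can be placed in any open subinterval.
\item The vectors $M(y)$ and $V(S)$ are either zero or positive in every coordinate. If such a vector $x$ lies in $\cA$ and $0\le s<1$, then $sx$ is interior to $\cA$ relative to $[0,\infty)^L$. For $x=0$, this holds because $\alpha<1$ forces $\cA$ to contain a positive vector.
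\end{enumerate}

\subsection{Regularity and estimation}

\begin{lemma}[Boundaries have probability zero]
\label{lem:null}
Let $\mathcal Z\subset[0,\infty)^L$ be a Borel set containing no two points $x,x'$ with $x_v<x_v'$ for all $v$. Then $\Pp_m\{M(Y)\in\mathcal Z\}=0$ for every $m\in\cY$. In particular, every rule is continuous $\Pp_m$-almost everywhere. Each $F_v$ is continuous and strictly increasing on $[0,\infty)$, and the distribution function of $\Psi_{\rm C}\{M(\BB)\}$ is continuous and strictly increasing on $\R$.
\end{lemma}

Thus condition $\mathsf{CR}_\alpha$ of \citet{ZhaoFeng2026} and the no-atom condition in their Theorem 3.5 always hold.

\begin{lemma}[Several local changes]
\label{lem:est}
Under Assumption~\ref{ass:ZF} and model \eqref{eq:model}, $Y_n$ converges in distribution to $\BB+m$ in $\cY$, and $\norm{\widehat\Omega_n-\Omega}_1\to0$ in probability.
\end{lemma}

\subsection{Order and splicing}

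\begin{lemma}[Order of a rule]
\label{lem:order}
A rule has order one if and only if it is a weighted minimum-$p$ rule. Under Assumption~\ref{ass:distinct}, every strict rule has order $L$.
\end{lemma}

\begin{lemma}[A table not determined by its margins]
\label{lem:MP}
Let $k=J+1$ and $Q=4k^3$. Let $\Gamma(\omega)=1$ if all the letters $1,\ldots,k$ occur in $\omega\in\{0,\ldots,k\}^Q$, and $\Gamma(\omega)=0$ otherwise. Then $\Gamma^\sharp$ has an entry in $(0,1)$.
\end{lemma}

Say that a test $\bar\varphi$ \emph{has slack} if $\min(\bar\varphi,1-\bar\varphi)\ge r_0>0$ on an open ball $U\subset\cY$ whose center lies in $\cY_\Omega$.

\begin{lemma}[Splicing]
\label{lem:splice}
The test \eqref{eq:splice} satisfies $\E_m\bar\varphi=\E_m\varphi$ for every $m\in\cM_J$. If the order of $\varphi$ exceeds $J$, then $\bar\varphi$ has slack.
\end{lemma}

\subsection{Consequences of slack}

\begin{lemma}[Spreading]
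\label{lem:spread}
For every test $\bar\varphi$, the function $\varphi^{\rm sp}$ in \eqref{eq:spread} is a test, and
\begin{equation}
 \varphi^{\rm sp}\ge1-\frac1{2K}-\frac1{1+G}.
 \label{eq:spread-lower}
\end{equation}
For every $m\in\cY$,
\begin{equation}
 \E_m\varphi^{\rm sp}-\E_m\bar\varphi=\sum_{q=1}^{2K}H_K\{\fl_q(m)\}\,\E_mf_q,
 \qquad H_K(x)=1-(K+1)e^{-x}+Ke^{-\kappa x}.
 \label{eq:gain}
\end{equation}
Here $H_K(0)=0$, and $H_K(x)>0$ for $x\ne0$.
\end{lemma}

\begin{lemma}[Size of the gain]
\label{lem:gain}
Let $\bar\varphi$ be any test with slack, and define $\varphi^*$ by \eqref{eq:star}.
\begin{enumerate}
\item $\E_m\varphi^*>\E_m\bar\varphi$ for every nonzero $m\in\cY_\Omega$.
\item Let $\Omega$ have infinite rank and fix $\vartheta\in(\epsilon,1-\epsilon)$. There are multiples $d(a_0)$ of eigenfunctions $\psi_j$, tending to zero as $a_0\downarrow0$, such that the drifts $m(a_0)=-g(\cdot,\vartheta)d(a_0)$ satisfy
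\[
 \lim_{K\to\infty}\liminf_{a_0\downarrow0}\E_{m(a_0)}\varphi^*=1.
\]
\end{enumerate}
\end{lemma}

The last lemma is related to the small-deviation inequality for convex functions of \citet{PaourisValettas2018}. We write $f_\pm=\max(\pm f,0)$.

\begin{lemma}[Lower tail of a convex function]
\label{lem:tail}
Let $f$ be an integrable convex function of a finite-dimensional Gaussian vector. On the same probability space, let $0\le r\le1/2$ be a random variable with mean $\rho>0$. If $\eta\in(0,1)$ satisfies $4\eta\log(e/\eta)\le\rho^2$, then
\[
 \E(f_-\ind_E)\le\E(r|f|)\qquad\text{whenever }\Pp(E)\le\eta.
\]
\end{lemma}

\section{Proofs of the auxiliary results}

\subsection{Proof of Lemma~\ref{lem:null}}

We decompose the measure along lines, as in \citet{DavydovEtAl1998}. Write $Y=Y_0+m_\perp$, where $Y_0\in\cY_\Omega$ and $m_\perp$ is the nonrandom component with values in $\ker\Omega$. Then $\norm{Y(t)}_v^2=\norm{Y_0(t)}_v^2+\norm{m_\perp(t)}_v^2$. At a fixed time attaining $M_v(m_\perp)$, we have $Y_0(t)\ne0$ almost surely. Hence $M_v(Y-Y_0)<M_v(Y)$ for all $v$, almost surely. By (F2), $Y$ lies almost surely in one of the open sets
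\[
 O_j=\{y:M_v(y-h_j^\circ)<M_v(y)\text{ for all }v\},\qquad h_j^\circ\ne0.
\]

If $y\in O_j$, convexity gives $M_v(y+sh_j^\circ)>M_v(y)$ for all $s>0$ and all $v$. A line parallel to $h_j^\circ$ therefore meets $O_j\cap M^{-1}(\mathcal Z)$ at most once. Now $Y=Y'+Zh_j^\circ$, where $Z=\fl_j^\circ(\BB)/\fl_j^\circ(h_j^\circ)$ is a nondegenerate normal variable independent of $Y'$. Conditioning on $Y'$ shows that $O_j\cap M^{-1}(\mathcal Z)$ has probability zero. This proves the first assertion.

The assertion applies to the relative boundary of $\cA$, which gives almost-everywhere continuity of the rule. It also applies to the sets $\{x_v=c\}$, so $F_v$ is continuous. By (F2), $F_v$ is strictly increasing on $[0,\infty)$. Consequently the assertion applies to the finite level sets of $\Psi_{\rm C}$. Along a ray $\{sy:s>0\}$ with $y\in\cY_\Omega$ and $M(y)\ne0$, the continuous function $\Psi_{\rm C}\circ M$ takes every real value. Another application of (F2) gives the last claim.

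\subsection{Proof of Lemma~\ref{lem:est}}

We use the following results from Lemmas A.2--A.4 and A.7 of \citet{ZhaoFeng2026}. Under the null hypothesis, $Y_n$ converges in distribution to $\BB$, and
\begin{equation}
 \norm{\widehat\Omega_n^{\rm DB}-\Omega_{p,N}}_{\HS}=O_{\Pp}(\mathfrak r_n).
 \label{eq:DB}
\end{equation}
Here $\Omega_{p,N}\succeq0$ is the long-run covariance of $\{\mathcal J_ne_i\}$, and $\norm{\Omega_{p,N}-\Omega}_1\to0$. The lag covariances of $\{\mathcal J_ne_i\}$ are summable in trace norm, uniformly in $n$. Finally, $\mathcal J_nd\to d$ for $d\in C^2[0,1]$.

The changes add to $Y_n$ the path $-\sum_bg(\cdot,\lfloor n\vartheta_b\rfloor/n)\mathcal J_nd_b$, which converges to $m$. This proves the first claim.

The means $\mu_i=\E D_i$ are $O(n^{-1/2})$, and they vanish except at $O(\ell)$ indices because the filter sums to zero. Thus $\sum_i\norm{\mu_i}^2=O(\ell/n)$. At each lag, the products of two means contribute $O(\ell/n^2)$ in Hilbert--Schmidt norm. By summability of the covariances, the mean--noise term has second moment at most $Cn^{-2}\sum_i\norm{\mu_i}^2=O(\ell/n^3)$. Summing over the lags gives a total perturbation of $O_{\Pp}\{(\ell/n)^{3/2}\}$, so \eqref{eq:DB} remains valid.

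Taking the positive part does not increase the Hilbert--Schmidt distance to $\Omega_{p,N}$, and both operators act on one $p$-dimensional space. Hence $\norm{\widehat\Omega_n-\Omega_{p,N}}_1=O_{\Pp}(\sqrt p\,\mathfrak r_n)=o_{\Pp}(1)$.

\subsection{Proof of Lemma~\ref{lem:order}}

For a weighted minimum-$p$ rule, (F3) shows that every rejected set contains a rejected singleton. So the order is one.

Conversely, let the order be one. Let $b_v$ be the supremum of $\norm{x}_v$ over the points $x\in\cH_\Omega$ for which $\{x\}$ is not rejected. An accepted path in $\cY_\Omega$ has no rejected standardized value, so $M_v(y)\le b_v$ for all $v$. Now suppose that $M_v(y)\le b_v$ for all $v$, and let $0<s<1$. Choose nonrejected points $x_v$ with $\norm{x_v}_v\ge sM_v(y)$. Since the order is one, $V(\{x_1,\ldots,x_L\})\in\cA$, and hence $sM(y)\in\cA$. As $\cA$ is closed, $y$ is accepted.

For the second assertion, let $\psi,\psi'$ be unit eigenfunctions with distinct positive eigenvalues $\lambda,\lambda'$. Put $\rho_v=a_v\tr(\Omega)$. The numbers $\tau_v=(\lambda+\rho_v)/(\lambda'+\rho_v)$ are positive and distinct. For $C>\max_v\tau_v^2$, define
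\[
 x_u=(C-\tau_u^2)^{1/2}\psi+(2\tau_u)^{1/2}\psi',\qquad 1\le u\le L.
\]
Then
\[
 (\lambda+\rho_v)\norm{x_u}_v^2=C+\tau_v^2-(\tau_u-\tau_v)^2.
\]
Thus $x_v$ is the unique maximizer of $\norm{\cdot}_v$ on $S=\{x_1,\ldots,x_L\}$.

Since $0<\alpha<1$, the vector $sV(S)$ lies in $\cA$ for small $s$ and outside it for large $s$. So $\Psi\{s_0V(S)\}=c$ for some $s_0>0$. Strict monotonicity gives $\Psi\{s_0V(S')\}<c$ for every nonempty proper subset $S'$. Hence $sS$ is critical for $s$ slightly larger than $s_0$.

\subsection{Proof of Lemma~\ref{lem:MP}}

The letter counts below are those of \citet{MinskyPapert1969}. For $t=0,\ldots,2k-1$, put
\[
 n_j(t)=(t-2j+1)^2\quad(1\le j\le k),\qquad n_0(t)=Q-\sum_{j=1}^kn_j(t)\ge0.
\]
Let $\pi_t$ be the uniform distribution on the words in which each letter $j$ occurs $n_j(t)$ times. For even $t$, all of $n_1(t),\ldots,n_k(t)$ are positive, so $\pi_t$ is supported on $\{\Gamma=1\}$. For odd $t$ one of them vanishes, so $\pi_t$ is supported on $\{\Gamma=0\}$.

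Prescribe letters in $J$ positions, with the letter $j$ used $s_j$ times. The corresponding margin of $\pi_t$ is $\prod_{j=0}^k(n_j(t))_{s_j}/(Q)_J$, where $(x)_s$ is the falling factorial. This is a polynomial in $t$ of degree at most $2J=2k-2$, so its finite difference of order $2k-1$ vanishes. Therefore all $J$-way margins of
\[
 \Delta=\sum_{t=0}^{2k-1}(-1)^{t+1}\binom{2k-1}{t}\pi_t
\]
are zero. Moreover, $\Delta\ne0$, $\Delta\le0$ on $\{\Gamma=1\}$, and $\Delta\ge0$ on $\{\Gamma=0\}$.

For small $s>0$, the table $\Gamma+s\Delta$ has values in $[0,1]$, has the margins of $\Gamma$, and has an entry in $(0,1)$. Tables with the same margins have the same total. Hence
\[
 \sum(\Gamma^\sharp)^2\le\sum(\Gamma+s\Delta)^2<\sum(\Gamma+s\Delta)=\sum\Gamma^\sharp,
\]
which is impossible if $\Gamma^\sharp$ takes only the values $0$ and $1$.

\subsection{Proof of Lemma~\ref{lem:splice}}

The components $\BB^{\rm lin},\BB^{[1]},\ldots,\BB^{[Q]}$ of a Brownian bridge are independent. A drift $m\in\cM_J$ is linear on every block whose interior contains no change. There is therefore a set $I$ of $J$ blocks such that $m^{[i]}=0$ for $i\notin I$. Under $\Pp_m$, for each $i\notin I$, the pieces $z_0^{[i]},\ldots,z_k^{[i]}$ are independent, identically distributed, and independent of all other components in \eqref{eq:table}.

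It follows that the law of $\Gamma$ is invariant under permutations of the letters in any position $i\notin I$. By uniqueness of the minimizer, the map $\Gamma\mapsto\Gamma^\sharp$ commutes with these permutations. Thus $\E\{\Gamma^\sharp(\omega)-\Gamma(\omega)\}$ is the same for all words $\omega$ that vanish on $I$. The sum of $\Gamma^\sharp-\Gamma$ over these words is zero, being the difference of two equal margins. Hence $\E\Gamma^\sharp(\mathbf 0)=\E\Gamma(\mathbf 0)$, which is the first claim.

Now let $S$ be a critical set with more than $J$ points. By (F4) and closedness of $\cA$, we may shrink $S$ slightly so that it stays rejected and $V(S')$ is interior to $\cA$ for every proper subset $S'$. Partition $S$ into nonempty sets $S_1,\ldots,S_{J+1}$. By (F3), there are paths $y_{ij}\in\cY_\Omega$, supported in the interior of block $i$, with $M(y_{ij})=V(S_j)$.

If $J=1$, take $z_0=y_{12}+y_{22}$ and $z_1=y_{11}+y_{21}$. The table is a checkerboard, and $\Gamma^\sharp\equiv1/2$. If $J\ge2$, take $z_0=0$ and $z_j=\sum_iy_{ij}$ for $1\le j\le k$. The table is then that of Lemma~\ref{lem:MP}. In both cases $\Gamma^\sharp(\omega)\in(0,1)$ for some $\omega$. After exchanging the pieces labelled $0$ and $\omega_i$ in each block $i$, we have $\Gamma^\sharp(\mathbf 0)\in(0,1)$.

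No vector $M(y_\omega)$ lies on the boundary of $\cA$, and each $y_\omega$ is a continuous function of $(z_0,\ldots,z_k)$. So the table is constant on a product of balls $U\times U_1\times\cdots\times U_k$ centered at this configuration. By (F2), the simulated bridges fall in $U_1\times\cdots\times U_k$ with positive probability. Therefore $\bar\varphi$ is bounded away from $0$ and $1$ on $U$.

\subsection{Proof of Lemma~\ref{lem:spread}}

Put $\upsilon=1-\bar\varphi-r/(2K)$, so that $r/2\le\upsilon\le1$. Then $0\le f_q\le\bar f_q$ and $\sum_qf_q=\upsilon-\upsilon/(1+G)$. By (F1), both $\cT_q^{-1}f_q$ and $\cT_q^{-\kappa}f_q$ are at most $r/\{4K^2(K+1)\}$. Hence each of the sums
\[
 (K+1)\sum_q\cT_q^{-1}f_q,\qquad K\sum_q\cT_q^{-\kappa}f_q
\]
lies between $0$ and $r/(2K)$. This gives
\[
 0\le\bar\varphi-\frac r{2K}+\sum_qf_q\le\varphi^{\rm sp}\le\bar\varphi+\upsilon+\frac r{2K}=1.
\]
The second expression equals $1-r/K-\upsilon/(1+G)$. Since $r\le1/2$, this proves \eqref{eq:spread-lower}.

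Identity \eqref{eq:gain} follows from (F1). The geometric mean of the number $1$ and $K$ copies of $e^{-\kappa x}$ is $e^{-x}$. The arithmetic--geometric mean inequality therefore gives $H_K(x)\ge0$, with equality only at $x=0$.

\subsection{Proof of Lemma~\ref{lem:gain}}

Write $w_j=w_j(a_0)$ and $A_2=A_2(a_0)$. Given $\zeta$, the representer of $\fl_\zeta$ is
\[
 h_\zeta=A_2^{-1/2}\int_0^1g(\cdot,t)\,\Omega\cR_{a_0}\zeta(t)\,dt.
\]
Put $\sigma_\zeta^2=\fl_\zeta(h_\zeta)$. Since $\Omega\cR_{a_0}$ is a contraction with eigenvalues $w_j$,
\begin{equation}
 \norm{h_\zeta}_\infty\le A_2^{-1/2}\norm{\zeta}_\infty,
 \qquad
 \E\sigma_\zeta^2=\E\fl_\zeta(\BB)^2=\iint g(s,t)^2\,ds\,dt.
 \label{eq:zeta}
\end{equation}
For a fixed path $m$, the variable $\fl_\zeta(m)$ is centered normal with variance
\begin{equation}
 \sum_j\frac{w_j^2}{\lambda_jA_2}\iint g(s,t)\ip{m(s)}{\psi_j}\ip{m(t)}{\psi_j}\,ds\,dt.
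 \label{eq:variance}
\end{equation}

\emph{Part (a).} The kernel $g$ is strictly positive definite, so \eqref{eq:variance} is positive and $\fl_\zeta(m)\ne0$ almost surely. Since $\fl_1^\circ=0$, we have $\fl_q=\fl_\zeta$ for some $q$. The function $f_q$ is positive at $y$ whenever $y$, $y-h_\zeta$ and $y-\kappa h_\zeta$ lie in $U$. This holds if $y$ is close to the center of $U$ and $\zeta$ is close to zero, which has positive probability by (F2). The claim follows from \eqref{eq:gain}.

\emph{Part (b).} As $a_0\downarrow0$, each $w_j$ tends to one, so $A_2\to\infty$. Put
\[
 s_*^2=\max_j\frac{w_j^2}{\lambda_jA_2}.
\]
The terms tend to zero as $j\to\infty$, so the maximum is attained at some $j_*$. For every $j_0$,
\[
 1=\sum_j\frac{w_j^2}{A_2}\le\frac{j_0}{A_2}+s_*^2\sum_{j>j_0}\lambda_j.
\]
Hence $s_*\to\infty$. Take $d(a_0)=s_*^{-1/2}\psi_{j_*}$ and $Y=\BB+m(a_0)$. Then $m(a_0)\to0$, while \eqref{eq:variance} equals $c_\vartheta s_*$ for a constant $c_\vartheta>0$. Together with \eqref{eq:zeta}, this gives
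\begin{equation}
 h_\zeta\to0,\qquad\sigma_\zeta=O_{\Pp}(1),\qquad|\fl_\zeta(Y)|\to\infty\text{ in probability}.
 \label{eq:three}
\end{equation}

Let
\[
 \mathcal V_K=\bigcup_{j\le K}\{y:y-h_j^\circ\in U,\ y-\kappa h_j^\circ\in U\}.
\]
By (F2), every $y\in\cY_\Omega$ lies in $\mathcal V_K$ for all large $K$. Thus $\Pp_0(\mathcal V_K)\to1$.

Fix $K$, and suppose that $\BB$ lies in the $j$th set of the union. For all small $a_0$, the four paths $Y-u(h_j^\circ\pm h_\zeta)$, $u\in\{1,\kappa\}$, lie in $U$. Choose the sign that makes $\pm\fl_\zeta(Y)$ nonnegative. Since $1\le u\le2$,
\[
 G(Y)\ge\frac{r_0}{4K^2(K+1)}
 \exp\bigl\{|\fl_\zeta(Y)|-2|\fl_j^\circ(Y)|-4\fl_j^\circ(h_j^\circ)-4\sigma_\zeta^2\bigr\}.
\]
By \eqref{eq:three}, $G(Y)\to\infty$ in probability on $\{\BB\in\mathcal V_K\}$. Now \eqref{eq:spread-lower} yields
\[
 \liminf_{a_0\downarrow0}\E_{m(a_0)}\varphi^*\ge\Bigl(1-\frac1{2K}\Bigr)\Pp_0(\mathcal V_K),
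\]
and the right-hand side tends to one.

\subsection{Proof of Lemma~\ref{lem:tail}}

Take $\delta>2\E(r|f|)/\rho$. By Markov's inequality, $\E\{r\ind(|f|\ge\delta)\}<\rho/2$. Since $r\le1/2$, it follows that $\Pp(|f|<\delta)\ge\rho$. With $F(t)=\Pp(f\le t)$, we therefore have $F(-\delta)/F(\delta)\le1-\rho$.

Marginals of log-concave functions are log-concave \citep{Prekopa1973}. Applied to the Gaussian density restricted to the epigraph of $f$, this shows that $F$ is log-concave. For $t\ge\delta$, consequently,
\[
 F(-t)\le F(\delta)\Bigl\{\frac{F(-\delta)}{F(\delta)}\Bigr\}^{(t+\delta)/(2\delta)}\le e^{-\rho t/(2\delta)}.
\]
The hypothesis implies $\eta\le1/16$, so $t_0=(2\delta/\rho)\log(1/\eta)$ exceeds $\delta$. Hence
\[
 \E(f_-\ind_E)\le\eta t_0+\int_{t_0}^\infty e^{-\rho t/(2\delta)}\,dt
 =\frac{2\delta}{\rho}\,\eta\log\frac e\eta\le\frac{\rho\delta}2.
\]
Let $\delta$ decrease to $2\E(r|f|)/\rho$.

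\section{Proofs of the main theorems}

\subsection{Proofs of Theorems~\ref{thm:class} and~\ref{thm:one} and Corollary~\ref{cor:strict}}

\emph{Part (a) of Theorem~\ref{thm:class}.} Let $y\in\cY_\Omega$ be rejected. Since $y$ is continuous and $\cA$ is closed, finitely many standardized values of $y$, at times in the open interval $(\epsilon,1-\epsilon)$, form a rejected set. This set contains a critical subset, attained at times $t_1,\ldots,t_s$ with $s\le J$.

The set
\[
 \mathcal D=\{(x_1,\ldots,x_s)\in\cH_\Omega^s:V(\{x_1,\ldots,x_s\})\in\cA\}
\]
is closed and contains zero. It is convex, because by (F3) it is the preimage of the acceptance region under a linear map. It contains the tuple of standardized values at $t_1,\ldots,t_s$ of every accepted path, but not that of $y$. Separation therefore gives a functional
\[
 \fl(y')=\sum_{i=1}^s\ip{\xi_i}{y'(t_i)}
\]
with $\fl\le1$ on the acceptance region and $\fl(y)>1$. Since $\cY_\Omega$ is separable, the set of rejected paths in $\cY_\Omega$ is a countable union of such half-spaces $\{\fl>1\}$.

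Let $\varphi'$ be at least as good as $\varphi$. For $u>0$, the drift $uh_\fl$ belongs to $\Theta_J$, and its likelihood ratio is proportional to $e^{u\fl}$. Hence
\[
 0\ge\E_0\{(\varphi-\varphi')e^{u(\fl-1)}\}\ge\E_0\{(1-\varphi')\ind(\fl>1)e^{u(\fl-1)}\}-1.
\]
Letting $u\to\infty$ shows that $\varphi'=1$ almost surely on $\{\fl>1\}$. Thus $\varphi'\ge\varphi$ almost surely, and the size constraint forces equality. As $\Pp_m$ is equivalent to $\Pp_0$ for $m\in\Theta_J$, the rule is $J$-admissible.

\emph{Part (b).} We first find a test $\bar\varphi$ with slack such that
\begin{equation}
 \E_0\bar\varphi=\alpha,\qquad\E_m\bar\varphi\ge\E_m\varphi\quad\text{for all }m\in\cM_J.
 \label{eq:weak}
\end{equation}
If the order exceeds $J$, Lemma~\ref{lem:splice} provides it.

Suppose instead that the acceptance region is not convex. Being closed, it contains paths $y_+,y_-$ whose midpoint is rejected. By (F4), after a slight shrinkage $\varphi$ vanishes near $y_\pm$ and equals one near the midpoint. Choose $\fl$ with $h_\fl$ close to $(y_+-y_-)/2$. On a small ball $U$ around the midpoint, $\varphi(y)=1$ and $\varphi(y\pm h_\fl)=0$. Put
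\[
 f=\tfrac12\min\{\varphi,\cT_\fl^1(1-\varphi),\cT_\fl^{-1}(1-\varphi)\},
 \qquad
 \bar\varphi=\varphi-f+\tfrac12(\cT_\fl^1f+\cT_\fl^{-1}f).
\]
By (F1), $\cT_\fl^{\pm1}f\le(1-\varphi)/2$, so $\bar\varphi$ is a test. Also $\E_m(\bar\varphi-\varphi)=\{\cosh\fl(m)-1\}\E_mf$, which gives \eqref{eq:weak}. On $U$ we have $\bar\varphi=1-f$, where $f$ is at most $1/2$ and is bounded away from zero. So $\bar\varphi$ has slack.

In either case, construct $\varphi^*$ from $\bar\varphi$ by \eqref{eq:star}. Property (a) of Theorem~\ref{thm:improve} follows from \eqref{eq:gain} and \eqref{eq:weak}. Property (b) follows from Lemma~\ref{lem:gain}(a), and shows that $\varphi$ is not $J$-admissible. By Lemma~\ref{lem:null}, $\E_m\varphi\to\alpha$ as $\norm{m}_\infty\to0$. Together with Lemma~\ref{lem:gain}(b), this gives property (c).

Weighted minimum-$p$ rules have convex acceptance regions, and so does the rule based on $\sum_v\varpi_vM_v^2$. Theorem~\ref{thm:one} and Corollary~\ref{cor:strict} now follow from Lemma~\ref{lem:order}.

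\subsection{Proof of Theorem~\ref{thm:improve}}

By Lemmas~\ref{lem:null} and~\ref{lem:order}, $\varphi_{\rm C}$ is a strict rule of size $\alpha$ and order $L>J$. Parts (a)--(c) therefore follow from the preceding proof, with $\bar\varphi$ given by \eqref{eq:splice}. Lemma~\ref{lem:spread}, applied with $\widehat\Omega_n$, shows that $\widehat\varphi_n^*$ is a test.

It remains to prove \eqref{eq:limits}. Let $\Omega_n$ be a deterministic sequence of covariances converging to $\Omega$ in trace norm. A subscript $n$ will denote the sample version of a quantity computed with $\widehat\Omega_n=\Omega_n$. We use Lemma~\ref{lem:est} and the extended continuous mapping theorem \citep[Theorem 18.11]{vanderVaart1998}. It suffices to find a set of $\Pp_m$-probability one, not depending on $\{\Omega_n\}$, such that for $y$ in this set and all $y_n\to y$,
\[
 \varphi_{n,\rm C}(y_n)\to\varphi_{\rm C}(y),\qquad\varphi_n^*(y_n)\to\varphi^*(y).
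\]

Represent the simulated bridges as $\BB_n=\sum_jB_j\Omega_n^{1/2}\mathsf f_j$ and $\BB=\sum_jB_j\Omega^{1/2}\mathsf f_j$. Doob's inequality and the inequality of \citet{PowersStormer1970} give, in turn,
\[
 \E\norm{\BB_n-\BB}_\infty^2\le C\norm{\Omega_n^{1/2}-\Omega^{1/2}}_{\HS}^2\le C\norm{\Omega_n-\Omega}_1.
\]
Arguing along subsequences, we may assume that all simulated bridges converge almost surely. For each $a>0$, we also have $\cR_{n,a}\to\cR_a$ in operator norm and $A_{2,n}(a)=\norm{\Omega_n\cR_{n,a}}_{\HS}^2\to A_2(a)$.

\emph{The Cauchy rule.} If $y_n\to y$, then $M_n(y_n)\to M(y)$. By Lemma~\ref{lem:null} and P\'olya's theorem, $F_{n,v}\to F_v$ uniformly. Hence $\Psi_{n,\rm C}\{M_n(y_n)\}\to\Psi_{\rm C}\{M(y)\}$ in $[-\infty,\infty)$. Applying this to $\BB_n$ and using Lemma~\ref{lem:null} again shows that the critical values converge to $c$. Therefore $\varphi_{n,\rm C}(y_n)\to\varphi_{\rm C}(y)$ for all $y$ outside
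\[
 \mathcal N=\{y:\Psi_{\rm C}\{M(y)\}=c\}.
\]
This set has $\Pp_{m'}$-probability zero for every $m'\in\cY$.

\emph{Splicing.} Call $y$ regular if, for almost all $(z_1,\ldots,z_k)$, no spliced path $y_\omega$ lies in $\mathcal N$. At a regular $y$, the table computed from $y_n$ eventually equals the limiting table, almost surely. Bounded convergence gives $\bar\varphi_n(y_n)\to\bar\varphi(y)$. Under $\Pp_{m'}$, each $Y_\omega$ is a copy of $\BB$ plus a deterministic path. By Fubini's theorem, $\Pp_{m'}$-almost every path is regular, for every $m'\in\cY$.

\emph{Spreading.} Formula \eqref{eq:spread} evaluates $\bar\varphi$ at finitely many paths $y+h$, where $h$ is a fixed linear combination of the representers $h_{\fl_q}$. It is a continuous function of these values and of the numbers $\fl_q(y)$ and $\fl_q(h_{\fl_{q'}})$. The functionals and representers converge as $n\to\infty$. Since $h$ depends only on $\zeta$, Fubini's theorem shows that, for $\Pp_m$-almost every $y$, all the paths $y+h$ are regular for almost every $\zeta$. For such $y$, bounded convergence gives $\varphi_n^*(y_n)\to\varphi^*(y)$.

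\subsection{Proof of Theorem~\ref{thm:lower}}

By invariance, $\varphi_n$ is a function of the sums $n^{-1/2}\sum_{i\le k}(X_i-\bar X_n)$, $1\le k\le n$. Their joint law is that of $\{Y(k/n)\}$ under $\Pp_{m_n}$, where $m_n$ is \eqref{eq:drift} with $\vartheta_b$ replaced by $\lfloor n\vartheta_b\rfloor/n$. We may thus regard $\varphi_n$ as a test on $\cY$.

For $d\in\ran\Omega^{1/2}$, the squared Cameron--Martin norm of $\{g(\cdot,s)-g(\cdot,t)\}d$ is at most $|s-t|\,\norm{\Omega^{-1/2}d}^2$. Hence $\Pp_{m_n}\to\Pp_m$ in total variation. Every subsequence of $\{\varphi_n\}$ has a further subsequence that converges weak-$*$ in $L^\infty(\Pp_0)$ to a test $\varphi'$. Along it, $\E_{m_n}\varphi_n\to\E_m\varphi'$ for all $m\in\Theta_J$, and $\E_0\varphi'\le\alpha$.

In part (a), $\varphi'$ is at least as good as $\varphi$. So $\varphi'=\varphi$ almost surely by Theorem~\ref{thm:class}, which proves the claim.

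In part (b), $m=h_\fl$ for a functional $\fl(y)=\sum_b\ip{\xi_b}{y(\vartheta_b)}$. Fix $x\in[0,\infty)^L\setminus\cA$. An accepted path has $M_v(y)<x_v$ for some $v$, so $\fl\le C_0$ on the acceptance region for some constant $C_0$. Let $\Phi$ be the standard normal distribution function. Then
\[
 \E_{sm}\varphi\ge\Pp_{sm}(\fl>C_0)=\Phi(s\sigma_\fl-C_0/\sigma_\fl).
\]
The Neyman--Pearson lemma gives $\E_{sm}\varphi'\le\Phi\{s\sigma_\fl+\Phi^{-1}(\alpha)\}$. Any $C\ge0$ with $C\sigma_\fl\ge C_0/\sigma_\fl+\Phi^{-1}(\alpha)$ therefore has the stated property.

\subsection{Proof of Theorem~\ref{thm:spare}}

Take a test $\bar\varphi$ with slack satisfying \eqref{eq:weak}, and put $r=\min(\bar\varphi,1-\bar\varphi)$. By (F2), $\rho=\E_0r>0$. Choose $\eta\in(0,1)$ with $4\eta\log(e/\eta)\le\rho^2$, and let $\Pp_0(E)\le\eta$.

The tests that equal one almost surely on $E$ form a convex weak-$*$ compact subset $\mathcal F$ of $L^\infty(\Pp_0)$. By compactness, it suffices to show the following for every finite list $m_1,\ldots,m_s\in\Theta_J$: some $\varphi'\in\mathcal F$ has $\E_0\varphi'=\alpha$ and $\E_{m_j}\varphi'\ge\E_{m_j}\bar\varphi$ for all $j$.

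Suppose that this fails for some list. The vectors
\[
 \bigl(\E_0(\varphi'-\bar\varphi),\E_{m_1}(\varphi'-\bar\varphi),\ldots,\E_{m_s}(\varphi'-\bar\varphi)\bigr),
 \qquad\varphi'\in\mathcal F,
\]
then form a compact convex set disjoint from the closed cone $\{0\}\times[0,\infty)^s$. Strict separation gives $c_0\in\R$ and $\pi_j\ge0$ such that
\[
 f=\sum_{j=1}^s\pi_j\frac{d\Pp_{m_j}}{d\Pp_0}-c_0
\]
satisfies $\E_0\{(\varphi'-\bar\varphi)f\}<0$ for every $\varphi'\in\mathcal F$.

The log-likelihood ratios are jointly Gaussian, so $f$ is a convex function of a Gaussian vector. Let $\varphi'$ be the indicator of $E\cup\{f>0\}$. By Lemma~\ref{lem:tail},
\begin{align*}
 \E_0\{(\varphi'-\bar\varphi)f\}
 &=\E_0\{(1-\bar\varphi)f_++\bar\varphi f_-\}-\E_0(f_-\ind_E)\\
 &\ge\E_0(r|f|)-\E_0(f_-\ind_E)\ge0.
\end{align*}
This contradiction proves the theorem.

\end{document}
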